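\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
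\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{Optimal Synchronization Rates for Enriched Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a multi-species mixed $p$-spin model with $N$ Ising spins and no external field, enriched by a Ruelle probability cascade of mesh $O(1/N)$ along an increasing bi-Lipschitz path with $q(0)>0$. We show that each species overlap is a deterministic non-decreasing function of the cascade overlap up to a mean square error $O(N^{-1/2})$. The previous bound was $O(N^{-1/3})$, and a pure $p$-spin model shows that the exponent $1/2$ is optimal. For arbitrary Hamiltonians on bounded spins, we prove synchronization through a non-decreasing function that may depend on one of the two replicas and on any non-Gaussian disorder. In this generality the optimal exponent is $1/3$, and we characterize the paths that synchronize every model.
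\end{abstract}
\maketitle

\section{Introduction}

Engler and Ko \cite{EK} recently proved that an external field indexed by a Ruelle probability cascade (RPC) synchronizes the overlaps of a multi-species spin glass with no further perturbation. In every subsequential limit, each species overlap is a non-decreasing function of the cascade overlap. Their input is an estimate of Boursier and Mourrat \cite{BM}, which bounds the variance of the spin overlap given the cascade overlap by $CN^{-1/3}$.

In this paper we determine how fast synchronization occurs. For the models of \cite{EK}, we prove a finite-size form of their theorem with error $N^{-1/2}$, and we show that this order is attained. We also ask which Hamiltonians and which paths allow synchronization. If the monotone function may depend on one replica, then the Hamiltonian needs neither symmetry nor Gaussian disorder, and a fixed path works for all models exactly when it is strictly increasing.

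\subsection{Setting}

Let $0=\zeta_0<\zeta_1<\dots<\zeta_n=1$ be a partition with mesh $|\zeta|=\max_k(\zeta_k-\zeta_{k-1})$, and let $(v_\alpha)_{\alpha\in\N^{n-1}}$ be the weights of the RPC with parameters $\zeta_1,\dots,\zeta_{n-1}$ \cite[Section~2.3]{PBook}. We set $U_{1,2}=\zeta_k$ when the leaves $\alpha^1,\alpha^2$ share exactly $k-1$ initial coordinates. The cascade in \cite{EK} corresponds to $\zeta_k=k/n$. A \emph{path} is a non-decreasing function $q:[0,1]\to[0,\infty)$, and we write $q_k=q(\zeta_k)$ for $1\le k\le n$. Let $g_1,g_2,\dots$ be independent centered Gaussian processes on the leaves with covariance $q(U_{1,2})$.

A \emph{model of size $N$} consists of a probability measure $\mu$ on a compact set $\Sigma\subset\{\sigma\in\R^d:|\sigma|^2\le N\}$, with $d$ arbitrary, and a Gaussian process $H(\sigma)=J\cdot\tau(\sigma)$. Here $J$ is a standard Gaussian vector in some $\R^{d'}$ and $\tau$ is bounded and measurable. Every centered Gaussian process on a finite set has this form, and $H=0$ is allowed. The enriched Gibbs measure is
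\[
G(\mathrm d\sigma,\alpha)\propto v_\alpha\exp\Big(H(\sigma)+\sum_{i\le d}g_i(\alpha)\sigma_i\Big)\mu(\mathrm d\sigma),
\]
where $v$, $H$ and the $g_i$ are independent. We write $\la\cdot\ra$ for the average over i.i.d.\ samples $(\sigma^\ell,\alpha^\ell)$ from $G$. Given a symmetric matrix $0\le A\le I$, the associated overlap is $R_{\ell,\ell'}=N^{-1}\sigma^\ell\cdot A\sigma^{\ell'}$.

In the \emph{multi-species model}, $\mu$ is uniform on $\{\pm1\}^N$ and the sites are partitioned into sets $(I_s)_{s\in\sS}$ with proportions $\lambda_s=|I_s|/N$. The overlap $R^s_{1,2}$ corresponds to the projection onto the coordinates in $I_s$. With $\bR_{1,2}=(R^s_{1,2})_{s\in\sS}$, the covariance is
\[
\E H(\sigma^1)H(\sigma^2)=N\xi(\bR_{1,2}),
\]
where $\xi$ is an everywhere convergent power series with non-negative coefficients. It need not be convex.

\begin{defn}
For $L\ge1$, a path is \emph{$L$-regular} if $1/L\le q\le L$ and $(v-u)/L\le q(v)-q(u)\le L(v-u)$ for all $u<v$.
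\end{defn}

The regular paths of \cite{EK} are continuous and piecewise affine, with positive slopes and $q(0)>0$. Each of them is $L$-regular for some $L$. Our main result is the following.

\begin{theo}[$L^2$-synchronization at rate $N^{-1/2}$]\label{thm:main}
Consider the multi-species model with an $L$-regular path and $\min_s\lambda_s\ge1/L$. Let $F_s^{-1}$ be the quantile function of $R^s_{1,2}$ under $\E\la\cdot\ra$. There is $C=C(\xi,L)$ such that, for all $N$, all partitions and all $s\in\sS$,
\[
\E\big\la (R^s_{1,2}-F_s^{-1}(U_{1,2}))^2\big\ra\le C\big(N^{-1/2}+|\zeta|^{1/2}\big).
\]
\end{theo}

\begin{rem}
Weak convergence of laws on $[-1,1]$ implies $L^2$ convergence of their quantile functions. Theorem~\ref{thm:main} therefore contains the synchronization statement of \cite[Theorem~1.1]{EK}, and it lets $N$ and $n$ tend to infinity in any manner. It also bounds the variance of $R^s_{1,2}$ given $U_{1,2}$, since the conditional mean minimizes the mean square error.
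\end{rem}

For a general model and a matrix $A$, define
\[
\Err=\inf_p\E\big\la (R_{1,2}-p(\sigma^1,U_{1,2}))^2\big\ra,
\]
where the infimum is over measurable $p:\Sigma\times[0,1]\to[0,1]$ that are non-decreasing in the second argument.

\begin{theo}[Arbitrary models]\label{thm:general}\leavevmode
\begin{enumerate}
\item Let $\delta\in(0,1]$. Suppose that $|\zeta|\le\delta$ and $N(q(r+\delta)-q(r))\ge1$ for all $r\in[0,1-\delta]$. Then, with an absolute constant $C$, every model of size $N$ and every $A$ satisfy
\[
\Err\le C\delta^{1/3}\qquad\text{and}\qquad \E\big\la(\min(R_{1,2},R_{1,3})-R_{2,3})_+^2\big\ra\le C\delta^{1/3}.
\]
\item Fix a sequence of paths $q^N$ and a sequence of partitions whose mesh tends to zero. Then $\Err\to0$ for every sequence of models of size $N$ and matrices $A$ if and only if
\begin{equation}\label{eq:iff}
N(q^N(v)-q^N(u))\to\infty\qquad\text{for all }0\le u<v\le1.
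\end{equation}
\end{enumerate}
\end{theo}

\begin{rem}
Any further Hamiltonian that is independent of $v$, $H$ and the $g_i$ can be absorbed into $\mu$ by conditioning on it. Part (1) thus covers non-Gaussian, diluted and short-range interactions, with $p$ depending on that disorder. The dependence of $p$ on $\sigma^1$ cannot be dropped in general (Remark~\ref{rem:sigma}). The models used for the necessity of \eqref{eq:iff} are not Ising models.
\end{rem}

Neither exponent can be improved.

\begin{theo}[Optimality]\label{thm:opt}\leavevmode
\begin{enumerate}
\item There are a one-species model with $\xi(x)=\beta^2x^p$ and a piecewise affine $L$-regular path for which
\[
\limsup_{N\to\infty}\ N^{1/2}\lim_{|\zeta|\to0}\E\Var(R_{1,2}\mid U_{1,2})>0.
\]
The conditional variance is taken under $\E\la\cdot\ra$, and the inner limit exists.
\item Let $\mu$ be uniform on $\{\pm(1,\dots,1)\}\subset\R^N$, and let $H=0$, $A=I$, $q(r)=r$ and $\zeta_k=k/N$. Then Theorem~\ref{thm:general}(1) applies with $\delta=1/N$, and $\Err\ge cN^{-1/3}$ for large $N$.
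\end{enumerate}
\end{theo}

\subsection{Background}

Synchronization was discovered by Panchenko \cite{PMult} as a consequence of his ultrametricity theorem \cite{PUltra}. Mourrat \cite{Mourrat} proved a finitary version in order to couple spin overlaps with cascade overlaps. Both arguments go through the Ghirlanda--Guerra identities, which are enforced by a perturbation.

Aronow and Lopatto \cite{AL} found a different route for the Sherrington--Kirkpatrick model. Given one sampled configuration, the Gaussian data have a log-concave law, so the Brascamp--Lieb inequality applies, and symmetry removes the conditioning. This method was developed by Ho \cite[Proposition~3.9]{Ho}, by Boursier and Mourrat \cite[Theorem~5.1]{BM}, and by Boursier, Chen, Ho, Issa and Mourrat \cite[Theorem~4.1]{BCHIM}. The last of these gives an error $(\kappa N)^{-1/3}$ for paths of slope at least $\kappa$. To our knowledge, $1/3$ was the best exponent available for the models of \cite{EK}. The estimate of \cite{BCHIM} covers vector spins with a prescribed empirical measure and is uniform in the temperature. Theorem~\ref{thm:main} has neither of these features.

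Section~\ref{sec:synch} follows these works closely. The branch and its response identities are as in \cite{BM,Ho}, and the observable $Y_r$ and its Brascamp--Lieb bound come from \cite{AL}. What we add there is a treatment of irregular paths, a monotone profile that needs no symmetry, and a form of the variance bound that records where the mean overlap increases. The main new argument is in Section~\ref{sec:root}. It uses Talagrand's cavity interpolation \cite{TBook} and a finite-size version of the critical point equation of Chen and Mourrat \cite{CM}. It also uses convexity in the correlation of two cavity fields, a device familiar from disorder chaos \cite{Chen}.

\subsection{Intuition behind the proof}

Let $P(r)$ be the mean overlap of two replicas whose leaves separate at level $r$. An increase of $P$ by $\Delta$ near level $r$ contributes at most about $\Delta/\sqrt{N(r+N^{-1/3})}$ to the conditional variance $V$. Thus $V$ can have order $N^{-1/3}$ only if $P$ jumps very close to the root. This happens in Theorem~\ref{thm:opt}(2), and we must exclude it in the multi-species model.

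The cavity method shows that $P$ nearly solves a fixed point equation. Near the root, the map in this equation is convex in increasing directions. Because $P$ keeps solving the equation while $q$ increases, the map must be a strict contraction there. This suggests that $P$ is Lipschitz at the root. The difficulty is that the cavity equation needs concentration of the overlap, which is exactly what is unknown at the root.

We get around this with a one-sided cavity inequality, in which fluctuations of the root overlap enter with a favorable sign. It gives $P(r)-P(0)\lesssim r+N^{-1/6}+V^{1/3}$. Hence $V\lesssim N^{-1/2}+N^{-1/3}V^{1/3}$, which closes at $V\lesssim N^{-1/2}$.

For the lower bound, we take a model whose overlap jumps at an interior level. A Fisher information estimate shows that the level of the jump cannot be determined to a precision better than $N^{-1/2}$.

\section{Synchronization}\label{sec:synch}

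In this section the model is arbitrary, and $|\cdot|$ denotes the Euclidean or Hilbert--Schmidt norm.

\subsection{The branch}

Let $x=\sigma/\sqrt N$ and $\bx=(x,\tau(\sigma))\in\R^{d+d'}$. Let $\Pi$ be the projection onto the first $d$ coordinates, which we call the spin block. Set
\[
\Gamma_1=Nq_1\Pi+(I-\Pi),\qquad \Gamma_k=N(q_k-q_{k-1})\Pi\quad(2\le k\le n).
\]
Attach independent standard Gaussian vectors to the vertices of the tree. If $z_1,\dots,z_n$ are the vectors met on the way from the root to a leaf, put $X(k)=\sum_{j\le k}\Gamma_j^{1/2}z_j$. The enriched Hamiltonian at that leaf is then $\bx\cdot X(n)$.

Define $\Phi(n,y)=\log\int e^{y\cdot\bx}\dd\mu$. For $t\in[k,k+1)$, put $\zeta(t)=\zeta_k$, $\Gamma(t)=\Gamma_{k+1}$ and
\[
\Phi(t,y)=\frac1{\zeta_k}\log\E\exp\Big(\zeta_k\Phi\big(k+1,y+\sqrt{k+1-t}\,\Gamma_{k+1}^{1/2}z\big)\Big),
\]
where $z$ is standard Gaussian and the case $\zeta_0=0$ is read as an expectation. By H\"older's inequality, $\Phi(t,\cdot)$ is convex. Its spatial derivatives of positive order are bounded, and
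\begin{equation}\label{eq:pde}
2\partial_t\Phi+\tr(\Gamma\nabla^2\Phi)+\zeta\,\nabla\Phi\cdot\Gamma\nabla\Phi=0.
\end{equation}
We use the following form of the Bolthausen--Sznitman invariance; see \cite{BS} and \cite[Sections~2.2 and~4.1]{PBook}.

\begin{lem}\label{lem:BS}
Condition on $z_1$. After a random relabeling of the tree that preserves ancestry, the $\alpha$-marginal of $G$ is an RPC with the original parameters, independent of the vectors attached to the vertices. The fields form a tree-indexed Markov chain in which $z_{k+1}$ has conditional density $e^{\Lambda_k}$ with respect to the standard Gaussian measure, where
\[
\Lambda_k=\zeta_k\big(\Phi(k+1,X(k+1))-\Phi(k,X(k))\big).
\]
Given the fields and the leaf, $\sigma$ has law $e^{\bx\cdot X(n)-\Phi(n,X(n))}\mu(\mathrm d\sigma)$.
\end{lem}

By Girsanov's theorem, the chain along one leaf is realized at integer times by the \emph{branch}
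\[
\mathrm dX=\zeta\,\Gamma\nabla\Phi(t,X)\dd t+\Gamma^{1/2}\dd B,\qquad X(0)=0,
\]
with $z_k=\int_{k-1}^k(\zeta\Gamma^{1/2}\nabla\Phi\dd t+\mathrm dB)$. Let $(\cG_t)$ be the filtration of the Brownian motion $B$, and sample $\sigma$ given $\cG_n$ as in the lemma. Let $m(t)$ and $K(t)$ be the spin blocks of $\nabla\Phi(t,X(t))$ and $\nabla^2\Phi(t,X(t))$, and put $\sC(t)=\Cov(x\mid\cG_t)$. Let $Q$ interpolate linearly between the values $Q(k)=Nq_k$.

Differentiating \eqref{eq:pde} and applying It\^o's formula shows that $\nabla\Phi(t,X(t))$ is a martingale, so it equals $\E[\bx\mid\cG_t]$. It also shows that, for $1\le t\le t'\le n$,
\begin{equation}\label{eq:ito}
\Cov(m(t')\mid\cG_t)=\E\Big[\int_t^{t'}K^2\dd Q\Bigm|\cG_t\Big],\qquad
K(t)=\E\Big[K(t')+\int_t^{t'}\zeta K^2\dd Q\Bigm|\cG_t\Big].
\end{equation}

For a level $r\in(\zeta_{k-1},\zeta_k]$, set $k(r)=k$, and set $k(0)=1$. A subscript $r$ means evaluation at time $k(r)$, so that $m_r=m(k(r))$, and we write $\cF_r=\cG_{k(r)}$. Since $K(n)=\sC(n)$ and $\zeta(t)\ge r$ for $t\ge k(r)$, taking $t'=n$ in \eqref{eq:ito} gives
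\begin{equation}\label{eq:KC}
r\,\sC_r\le K_r\le\sC_r,\qquad\text{and hence}\qquad r|\sC_r|\le|K_r|\le|\sC_r|\le\tr\sC_r\le1.
\end{equation}

By Lemma~\ref{lem:BS}, the law of $(U_{1,2},\sigma^1,\sigma^2)$ under $\E\la\cdot\ra$ can be generated as follows. Take $T$ uniform on $(0,1]$ and set $U_{1,2}=\zeta_{k(T)}$. Given $T=r$, run one branch up to time $k(r)$, continue it in two conditionally independent ways, and sample a configuration at each end.

\subsection{Variance estimates}

Until the end of Section~\ref{sec:root}, we assume the hypotheses of Theorem~\ref{thm:general}(1) and set $M=1/(2\delta)$. We may assume $M\ge8$. Then
\begin{equation}\label{eq:M}
Q(k(r+1/M))-Q(k(r))\ge1\qquad\text{for }0<r\le1-1/M.
\end{equation}
Let $P(r)=\E|m_r|^2$ for $r\in[0,1]$, and set $P(r)=2$ for $r>1$. This function is non-decreasing, and $\E|m_{r'}-m_r|^2=P(r')-P(r)$ for $r\le r'\le1$.

The second bound below is the analogue of the covariance bound in stochastic localization \cite{Eldan}.

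\begin{lem}\label{lem:K}
For $r\in(0,1]$,
\[
\E|K_r|^2\le4\big(P(r+1/M)-P(r)\big)\qquad\text{and}\qquad \E[\sC_r\mid\cF_0]\le\frac{8}{Mr^3}\,I.
\]
\end{lem}

\begin{proof}
Let $r'=r+1/M$. The first bound is trivial if $r'>1$. Otherwise, put $e=\E[|m_{r'}-m_r|^2\mid\cF_r]\le1$. The norm of a positive semidefinite matrix is at most its trace, so \eqref{eq:ito} gives $|K_r|\le\E[|K(t)|\mid\cF_r]+e$ for $t\in[k(r),k(r')]$. Therefore
\[
\E|K_r|^2\le2\E|K(t)|^2+2(P(r')-P(r)).
\]
Average in $t$ with respect to $\mathrm dQ$. The total mass is at least $1$ by \eqref{eq:M}, and $\int\E|K|^2\dd Q=P(r')-P(r)$. This proves the first bound.

The second bound is trivial if $Mr<2$. Otherwise, fix a unit vector $w$ and let $y(t)=\E[w\cdot K(t)w\mid\cF_0]$ for $t\ge1$. By \eqref{eq:ito} and Jensen's inequality, $y'\le-\zeta Q'y^2$. Hence
\[
\frac1{y(k(r))}\ge\int_{k(r/2)}^{k(r)}\zeta\dd Q\ge\frac r2\Big\lfloor\frac{Mr}2\Big\rfloor\ge\frac{Mr^2}8,
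\]
and we conclude with \eqref{eq:KC}.
\end{proof}

Let $u_0=M^{-1/3}$ and $\mathcal D=\{2^ju_0:j\ge0\}\cap(0,1]$. For $u\in\mathcal D$, put $\mathcal I_u=[u,2u]\cap(0,1]$ and $\Delta(u)=P(4u)-P(0)\le2$. Since $P$ is monotone, integrating the first bound of Lemma~\ref{lem:K} gives
\begin{equation}\label{eq:intK}
\int_u^{3u\wedge1}\E|K_r|^2\dd r\le\frac{4\Delta(u)}M,\qquad \int_{\mathcal I_u}\E|\sC_r|^2\dd r\le\frac{4\Delta(u)}{Mu^2}.
\end{equation}
Define
\[
a_r=m_r\cdot Am_r,\qquad Y_r=x\cdot Am_r-\tfrac12a_r.
\]
As a function of $m_r$, the variable $Y_r$ has gradient $A(x-m_r)$. In particular,
\begin{equation}\label{eq:Ylip}
\E(Y_{r'}-Y_r)^2\le4(P(r')-P(r))\qquad(r\le r'\le1).
\end{equation}

\begin{lem}\label{lem:Y}
There is an absolute constant $C$ such that, for $u\in\mathcal D$,
\[
\int_{\mathcal I_u}\big(\E\Var(Y_r\mid\sigma)+\E|\sC_r|^2\big)\dd r\le\frac{C\Delta(u)}{\sqrt{Mu}}.
\]
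\end{lem}

\begin{proof}
Summing $\sum_k\Lambda_k$ by parts, we see that given $\sigma$, the vector $z=(z_1,\dots,z_n)$ has density proportional to $e^{-\mathcal V}$, where
\[
\mathcal V(z)=\tfrac12|z|^2-\bx\cdot X(n)+\int_0^1\Phi(k(t),X_t)\dd t.
\]
For a direction $h=(h^1,\dots,h^n)$, put $h_t=\sum_{j\le k(t)}\Gamma_j^{1/2}h^j$, and let $\mathbf K_t=\nabla^2\Phi(k(t),X_t)\ge0$. Then
\[
h\cdot\nabla^2\mathcal V\,h=|h|^2+\int_0^1h_t\cdot\mathbf K_th_t\dd t.
\]
The Brascamp--Lieb inequality \cite[Theorem~4.1]{BL} states that, for smooth $f$ with bounded gradient,
\begin{equation}\label{eq:BL}
\Var(f\mid\sigma)\le\E\big[\nabla f\cdot(\nabla^2\mathcal V)^{-1}\nabla f\bigm|\sigma\big].
\end{equation}

Let $\ell=(Mu)^{-1/2}$, so that $\ell\le u$. For $r\in\mathcal I_u$ with $r+\ell\le1$, take $f=\ell^{-1}\int_r^{r+\ell}Y_t\dd t$. With $w_t=A(x-m_t)$ viewed as a vector in the spin block, the Cauchy--Schwarz inequality gives
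\[
(h\cdot\nabla f)^2=\Big(\frac1\ell\int_r^{r+\ell}w_t\cdot\mathbf K_th_t\dd t\Big)^2\le\Big(\frac1{\ell^2}\int_r^{r+\ell}w_t\cdot K_tw_t\dd t\Big)\,h\cdot\nabla^2\mathcal V\,h.
\]
The first factor on the right thus bounds the integrand in \eqref{eq:BL}. By \eqref{eq:KC}, we have $\E\,w_t\cdot K_tw_t=\E\tr(AK_tA\sC_t)\le\E|K_t|^2/u$. Combining this with \eqref{eq:Ylip},
\[
\E\Var(Y_r\mid\sigma)\le\frac2{u\ell^2}\int_r^{(r+\ell)\wedge1}\E|K_t|^2\dd t+8\big(P(r+\ell)-P(r)\big).
\]
This also holds when $r+\ell>1$, since the last term is then at least $8$. By \eqref{eq:intK}, the integral over $\mathcal I_u$ is at most $8\Delta(u)/(Mu\ell)+8\ell\Delta(u)=16\ell\Delta(u)$. The term $\E|\sC_r|^2$ is handled by \eqref{eq:intK}, because $1/(Mu^2)\le\ell$.
\end{proof}

Without symmetry, $\E[a_r\mid\sigma]$ need not be monotone in $r$. We replace $a_r$ by its minimum over later levels.

\begin{proof}[Proof of Theorem~\ref{thm:general}(1)]
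Let $a_r^*=\min_{r\le r'\le1}a_{r'}$ and $p(\sigma,r)=\E[a_r^*\mid\sigma]$. Then $p$ takes values in $[0,1]$, is non-decreasing in $r$, and satisfies $p(\sigma,T)=p(\sigma,U_{1,2})$.

Put $\vartheta_r=\E\,(Am_r)\cdot\sC_rAm_r\le\E|\sC_r|$. Expanding both replicas around $m_r$ gives
\begin{equation}\label{eq:thermal}
\E[(R_{1,2}-a_r)^2\mid T=r]=2\vartheta_r+\E\tr(A\sC_rA\sC_r),\qquad \E(2Y_r-a_r)^2=4\vartheta_r.
\end{equation}
Since $a_{r'}-a_r\ge2Am_r\cdot(m_{r'}-m_r)$, Doob's inequality gives $\E(a_r-a_r^*)^2\le16\vartheta_r$. So, given $T=r$, the overlap $R_{1,2}$ and the variables $a_r^*$ and $2Y_r$ of the first branch are within mean square distance $C\,\E|\sC_r|$ of one another. It follows that
\[
\E[(R_{1,2}-p(\sigma^1,r))^2\mid T=r]\le C\big(\E\Var(Y_r\mid\sigma)+\E|\sC_r|\big).
\]
By \eqref{eq:intK} and Cauchy--Schwarz, $\int_{\mathcal I_u}\E|\sC_r|\dd r\le C(Mu)^{-1/2}$. Together with Lemma~\ref{lem:Y}, this shows that the errors $e_{\ell,\ell'}=R_{\ell,\ell'}-p(\sigma^\ell,U_{\ell,\ell'})$ satisfy
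\[
\E\la e_{1,2}^2\ra\le4u_0+C\sum_{u\in\mathcal D}(Mu)^{-1/2}\le CM^{-1/3}.
\]

Finally, $U_{2,3}\ge U_{1,2}$ or $U_{2,3}\ge U_{1,3}$. In the first case, monotonicity of $p(\sigma^2,\cdot)$ gives $R_{1,2}-R_{2,3}\le e_{2,1}-e_{2,3}$. In the second, $R_{1,3}-R_{2,3}\le e_{3,1}-e_{3,2}$. The ultrametric bound follows.
\end{proof}

\section{Synchronization near the root}\label{sec:root}

We now work under the assumptions of Theorem~\ref{thm:main}, and constants may depend on $\xi$ and $L$. Section~\ref{sec:synch} applies with $\delta=\max(|\zeta|,L/N)$. In particular $1/N\le1/M$. We may assume that $M$ exceeds a large constant, since the theorem is otherwise trivial.

Let $P^s(r)=\E a_r$, where $A$ is the projection onto species $s$. This function is non-negative and non-decreasing, and it equals $\E[R^s_{1,2}\mid T=r]$. Write $\bP=(P^s)_{s\in\sS}$, so that $P=\sum_sP^s$ on $[0,1]$. Set
\[
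W(r)=\sum_s\Var(R^s_{1,2}\mid T=r),\qquad V=M^{-1/2}+\int_0^1W(r)\dd r.
\]

\begin{lem}\label{lem:V}
We have $V\le C\sum_{u\in\mathcal D}\Delta(u)/\sqrt{Mu}$. In particular, $V\le CM^{-1/3}$.
\end{lem}

\begin{proof}
Flip any set of coordinates simultaneously in the argument of $H$, in the field and in $\sigma$. This preserves the joint law and leaves $Y_r$ unchanged. Hence $Y_r$ is independent of $\sigma$, and Lemma~\ref{lem:Y} bounds the integral of $\omega(r)=\Var Y_r+\E|\sC_r|^2$ over each $\mathcal I_u$. Since $\Var Y_r=\frac14\Var a_r+\vartheta_r$, \eqref{eq:thermal} gives $\Var(R^s_{1,2}\mid T=r)\le4\omega(r)$.

It remains to treat $r\le u_0$. For $r'=r+u_0$, we have $\sC_r=\E[\sC_{r'}\mid\cF_r]+\Cov(m_{r'}\mid\cF_r)$, and the last matrix has trace at most $1$. With \eqref{eq:Ylip}, this gives $\omega(r)\le2\omega(r')+10\Delta(u_0)$. Integrate and use $u_0=(Mu_0)^{-1/2}$. The term $M^{-1/2}$ in $V$ is absorbed by the largest $u\in\mathcal D$, for which $\Delta(u)\ge1$.
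\end{proof}

Our goal is now to show that $\Delta(u)$ is small for small $u$.

\subsection{The cavity equation}

We begin with a Gaussian comparison. Let $G_-$ and $G_-'$ be probability measures on two countable sets. Let $h$ be a centered Gaussian process on their disjoint union, with constant variance at most $C_0$. Denote by $\la\cdot\ra_h$ the average over independent replicas $(y^\ell,\eps^\ell)$ and $(y^{\ell\prime},\eps^{\ell\prime})$, drawn from the measures proportional to $e^{\eps h(y)}G_-(\mathrm dy)$ and $e^{\eps h(y)}G_-'(\mathrm dy)$, where $\eps\in\{\pm1\}$. Write $\la\cdot\ra_-$ for the case $h=0$.

\begin{lem}\label{lem:comp}
The following hold with $C=C(C_0)$. If $F=F(y^1,y^2,y^{1\prime},y^{2\prime})\ge0$, then
\begin{equation}\label{eq:equiv}
C^{-1}\la F\ra_-\le\E\la F\ra_h\le C\la F\ra_-.
\end{equation}
Let $\tilde h$ be another such process, let $D$ be the difference of the two covariances, and let $\chi=\chi(y^1,y^2)$ be bounded. Then
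\begin{align}
|\E\la\chi\eps^1\eps^2\ra_h-\E\la\chi\eps^1\eps^2\ra_{\tilde h}|&\le C\la\chi^2\ra_-^{1/2}\la D(y^1,y^2)^2\ra_-^{1/2},\label{eq:comp1}\\
|\E\la\eps^1\eps^{1\prime}\ra_h-\E\la\eps^1\eps^{1\prime}\ra_{\tilde h}|&\le C\big\la|D(y^1,y^2)|+|D(y^{1\prime},y^{2\prime})|+|D(y^1,y^{1\prime})|\big\ra_-.\label{eq:comp2}
\end{align}
\end{lem}

\begin{proof}
The density of $y^\ell$ with respect to $G_-$ is $\cosh h(y)/\int\cosh h\dd G_-$, and similarly for $G_-'$. The numerator and the denominator are at least $1$ and have bounded moments. Dropping the denominators gives the upper bound in \eqref{eq:equiv}. Dropping the numerators and using Jensen's inequality gives the lower bound.

Take $h$ and $\tilde h$ independent, interpolate along $\sqrt\theta\,h+\sqrt{1-\theta}\,\tilde h$, and write $D_{ab}=\eps^a\eps^bD(y^a,y^b)$. In Gaussian integration by parts the diagonal terms cancel, because the variances are constant. The two derivatives in $\theta$ are
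\begin{gather*}
\E\la\chi\eps^1\eps^2(D_{12}-2D_{13}-2D_{23}+3D_{34})\ra,\\
\E\la\eps^1\eps^{1\prime}(D_{23}-D_{12}+D_{2'3'}-D_{1'2'}+D_{11'}-D_{12'}-D_{21'}+D_{22'})\ra.
\end{gather*}
Apply Cauchy--Schwarz to the first and the triangle inequality to the second, and then use \eqref{eq:equiv}.
\end{proof}

Fix a species $s$ and a site $i\in I_s$. Write $\sigma=(\rho,\eps)$ with $\eps=\sigma_i$, and decompose $H(\sigma)=H_-(\rho)+\eps h_0(\rho)$. The processes $H_-$ and $h_0$ are independent, since the covariance of $H$ depends on $\eps^1,\eps^2$ only through their product. Let $G_-$ be the Gibbs measure on pairs $y=(\rho,\alpha)$ built from $H_-$ and $(g_j)_{j\ne i}$. Then $\la\cdot\ra=\la\cdot\ra_h$ for the cavity field $h(y)=h_0(\rho)+g_i(\alpha)$. This field is independent of $G_-$, has constant variance, and satisfies
\begin{equation}\label{eq:cavcov}
\E h(y^1)h(y^2)=q(U_{1,2})+\partial_s\xi(\bR_{1,2})+O(1/N).
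\end{equation}
We use the same notation for overlaps with and without site $i$. They differ by at most $1/N$, which is absorbed in all the error terms below.

Define the non-decreasing step path
\[
\fq^s(r)=q_{k(r)}+\partial_s\xi(\bP(r))\in[1/L,C].
\]
Consider a single Ising spin enriched along $\fq^s$, and parametrize its branch by the variance $v\in[0,\fq^s(1)]$. Thus $\zeta(v)=\zeta_k$ on $[\fq^s(\zeta_k),\fq^s(\zeta_{k+1}))$ for $k\ge1$, and $\zeta(v)=0$ for $v<\fq^s(0)$. The equations of Section~\ref{sec:synch} become
\[
2\varphi_v+\varphi_{xx}+\zeta\varphi_x^2=0,\qquad\varphi(\fq^s(1),x)=\log\cosh x,\qquad \mathrm d\mathsf X=\zeta\varphi_x(v,\mathsf X)\dd v+\mathrm dB,\qquad \mathsf X_0=0,
\]
with $|\varphi_x|\le1$ and $0\le\varphi_{xx}\le1$. Set $\psi_s(v)=\E\varphi_x(v,\mathsf X_v)^2$. By It\^o's formula (see also \cite{AC}),
\begin{equation}\label{eq:psi}
\psi_s'=\E\varphi_{xx}^2,\qquad\psi_s''=\E[\varphi_{xxx}^2-2\zeta\varphi_{xx}^3],
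\end{equation}
where the second identity holds away from the jumps of $\zeta$.

\begin{lem}\label{lem:cav}
Let $\mathcal E(r)=W(r)+\sum_s\big(P^s(r)-\lambda_s\psi_s(\fq^s(r))\big)^2$. Then $\int_0^1\mathcal E(r)\dd r\le CV$.
\end{lem}

\begin{proof}
Let $\tilde h(\alpha)$ have covariance $\fq^s(U_{1,2})$, and let $\chi(r)$ be a function of $k(r)$. By symmetry among the sites of $I_s$,
\[
\lambda_s\E\la\chi(U_{1,2})\eps^1\eps^2\ra_h=\int_0^1\chi P^s\dd r.
\]
Lemma~\ref{lem:BS}, applied first to $G_-$ and then to the single spin, gives
\[
\E\la\chi(U_{1,2})\eps^1\eps^2\ra_{\tilde h}=\int_0^1\chi\,\psi_s(\fq^s)\dd r.
\]
By \eqref{eq:cavcov} and \eqref{eq:equiv}, $\E\la D(y^1,y^2)^2\ra_-\le CV$. Hence \eqref{eq:comp1} bounds $\int\chi(P^s-\lambda_s\psi_s(\fq^s))\dd r$ by $C\|\chi\|_{L^2}V^{1/2}$. Choose $\chi=P^s-\lambda_s\psi_s(\fq^s)$.
\end{proof}

The linearization of this equation is the matrix with non-negative entries
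\[
\mathsf B(r)_{s,s'}=\lambda_s\,\psi_s'(\fq^s(r))\,\partial_s\partial_{s'}\xi(\bP(r)).
\]
We show that it is a contraction near the root. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

\begin{lem}\label{lem:contr}
There is $r_*=r_*(\xi,L)\in(0,1)$ with the following property. If $r\le r_*/4$, $e\ge0$ and $0\le\mathbf d\le\mathsf B(r)\mathbf d+e\mathbf 1$, then $\mathbf d\le Ce\mathbf 1$.
\end{lem}

\begin{proof}
\textit{Step 1: convexity.} Let $v\in[\fq^s(0),\fq^s(1)]\subset[1/L,C]$. Summation by parts, as in Lemma~\ref{lem:Y}, shows that the density of $(\mathsf X_w)_{w\le v}$ with respect to Wiener measure is at least
\[
\exp\big(-2\sup_{w\le v}|\varphi(w,\mathsf X_w)|\big)\ge\exp\big(-C-2\sup_{w\le v}|\mathsf X_w|\big).
\]
So the density of $\mathsf X_v$ is bounded below on each compact interval, uniformly in $N$, $\zeta$ and $v$. This is where we use $q(0)>0$.

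By \eqref{eq:ito}, $\varphi_{xx}(v,x)\ge\E[\cosh^{-2}\mathsf X_{\fq^s(1)}\mid\mathsf X_v=x]\ge c_1>0$ for $|x|\le1$. Since $\int_\R\varphi_{xx}\dd x\le2$, there is a point of $[0,4/c_1]$ at which $\varphi_{xx}\le c_1/2$. Therefore $\int_0^{4/c_1}\varphi_{xxx}^2\dd x\ge c_1^3/16$. By \eqref{eq:psi}, we get $\psi_s'(v)\ge c$ and $\psi_s''(v)\ge c-2\zeta(v)$ for some $c\in(0,1)$.

Set $r_*=c/2$. Since $\zeta(v)<r_*$ for $v<\fq^s(r_*)$, each $\psi_s$ is convex on $[\fq^s(0),\fq^s(r_*)]$. In particular, the entries of $\mathsf B$ are non-decreasing on $[0,r_*]$.

\textit{Step 2: a strict supersolution.} By Lemmas~\ref{lem:V} and~\ref{lem:cav}, there are $r_1\in[r_*/4,r_*/2]$ and $r_2\in[3r_*/4,r_*]$ at which $\mathcal E\le CM^{-1/3}$. Put $\mathbf w=\bP(r_2)-\bP(r_1)$, so that $0\le\mathbf w\le\mathbf 1$. By the convexity of $\psi_s$ and the positivity of the coefficients of $\xi$,
\begin{align*}
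w_s&\ge\lambda_s\psi_s'(\fq^s(r_1))\big(\fq^s(r_2)-\fq^s(r_1)\big)-CM^{-1/6}\\
&\ge(\mathsf B(r_1)\mathbf w)_s+\frac cL\big(q_{k(r_2)}-q_{k(r_1)}\big)-CM^{-1/6}.
\end{align*}
For large $M$, we have $q_{k(r_2)}-q_{k(r_1)}\ge r_*/(8L)$, and so $\mathbf w\ge\mathsf B(r_1)\mathbf w+c_0\mathbf 1$ with $c_0>0$. Thus $\mathbf w\ge c_0\mathbf 1$, and $\mathsf B(r)\mathbf w\le(1-c_0)\mathbf w$ for $r\le r_*/4$.

If $\kappa=\max_sd_s/w_s$, the hypothesis gives $\kappa\le(1-c_0)\kappa+e/c_0$. Hence $\mathbf d\le c_0^{-2}e\mathbf 1$.
\end{proof}

\subsection{A cavity inequality at the root}

Lemma~\ref{lem:cav} gives no information at the root, where $W$ may a priori be of order one. The next lemma avoids $W(0)$ altogether.

\begin{lem}\label{lem:root}
For all $u>0$, we have $P(u)-P(0)\le C(u+V^{1/3})$.
\end{lem}

\begin{proof}
Since $P$ is monotone and bounded, it suffices to treat $V^{1/3}\le u\le r_*/8$. Then $u\ge M^{-1/6}$. By Lemma~\ref{lem:cav}, we can choose $r\in[u,2u]$ with
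\begin{equation}\label{eq:goodr}
\mathcal E(r)\le CV/u\le Cu^2.
\end{equation}
We will prove that $\mathbf d=\bP(r)-\bP(0)$ satisfies $\mathbf d\le\mathsf B(r)\mathbf d+Cu\mathbf 1$. The result then follows from Lemma~\ref{lem:contr}.

\textit{Step 1: two copies.} Let $G'$ be a second Gibbs measure with the same root vector $z_1$, and so the same $H$. Its cascade weights and all its other Gaussian vectors are independent copies. Samples from $G$ and $G'$ are the ends of two branches that are conditionally independent given $\cF_0$. In particular, $\E\la\bR_{1,1'}\ra=\bP(0)$.

Let $A$ be the projection onto a species $s'$. Conditioning on the second copy and using Lemma~\ref{lem:K},
\[
\E\big\la(x^{1\prime}\cdot A(x^1-x^2))^2\big\ra\le2\int_0^1\min\Big(1,\frac8{Mt^3}\Big)\dd t\le CM^{-1/3}.
\]
Changing one replica at a time, we obtain
\begin{equation}\label{eq:cross}
\E\la|\bR_{1,1'}-\bR_{2,2'}|\ra\le CM^{-1/6}\le Cu.
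\end{equation}
Next, along the two branches,
\[
x\cdot Ax'-m_r\cdot Am_r'=x'\cdot A(x-m_r)+m_r\cdot A(x'-m_r').
\]
By Lemma~\ref{lem:K}, each term on the right has second moment at most $8/(Mr^3)\le8u^2$. Moreover, $|m_r\cdot Am_r'|\le(a_r+a_r')/2$, where $a_r$ and $a_r'$ have mean $P^{s'}(r)$ and variance at most $W(r)$. By \eqref{eq:goodr},
\begin{equation}\label{eq:clip}
\E\big\la(|R^{s'}_{1,1'}|-P^{s'}(r))_+\big\ra\le Cu.
\end{equation}

\textit{Step 2: freezing the cross overlap.} Fix $s$, and remove the same site $i\in I_s$ from both copies. This gives cavity measures $G_-,G_-'$ and a cavity field $h$ on the union of the two state spaces. Within each copy its covariance is \eqref{eq:cavcov}, and across the copies it is $q_1+\partial_s\xi(\bR_{1,1'})+O(1/N)$.

Independently of $h$, draw one auxiliary configuration from $G_-$ and one from $G_-'$. Let $\widehat\bR$ be their overlap vector, with each coordinate $s'$ truncated to $[-P^{s'}(r),P^{s'}(r)]$. The lower bound in \eqref{eq:equiv} transfers \eqref{eq:cross} and \eqref{eq:clip} to the cavity measures, so that
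\begin{equation}\label{eq:hat}
\E\la|\bR_{1,1'}-\widehat\bR|\ra_-\le Cu.
\end{equation}
The upper bound in \eqref{eq:equiv}, applied conditionally on the auxiliary pair, then gives
\begin{equation}\label{eq:hatmean}
|\E\widehat\bR-\bP(0)|\le Cu.
\end{equation}

Put $v=\fq^s(r)$ and $\gamma=q_1+\partial_s\xi(\widehat\bR)$. The truncation ensures that $|\gamma|\le v$. Given the cavity measures and the auxiliary pair, let $(Z,Z')$ be centered Gaussian with variances $v$ and covariance $\gamma$. Define $\tilde h=Z+\tilde g(\alpha)$ on the first copy and $\tilde h=Z'+\tilde g'(\alpha)$ on the second. Here $\tilde g,\tilde g'$ are independent of each other and of everything else, with covariance $(\fq^s(U_{1,2})-v)_+$.

Within one copy, the covariance of $\tilde h$ equals $\fq^s(U_{1,2})$ unless $U_{1,2}<r$, an event of probability at most $r$. Hence the first two terms in \eqref{eq:comp2} have mean at most $C(V^{1/2}+r)\le Cu$. The third has mean at most $Cu$ by \eqref{eq:hat}.

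By Lemma~\ref{lem:BS}, the $\alpha$-marginals of $G_-$ and $G_-'$ are, after relabeling, two independent RPCs. They are also independent of the auxiliary configurations, because the fields are independent of the weights and have the same law along every leaf. Averaging over the weights and $\tilde g$, the mean of the cavity spin given $Z$ is therefore $\varphi_x(v,Z)$, and likewise in the second copy. Since $P^s(0)=\lambda_s\E\la\eps^1\eps^{1\prime}\ra_h$, we conclude that
\begin{equation}\label{eq:rooteq}
P^s(0)=\lambda_s\E\big[\varphi_x(v,Z)\varphi_x(v,Z')\big]+O(u).
\end{equation}

\textit{Step 3: linearization.} For $t\in[-1,1]$ and integers $j\ge0$, we have $t^j\ge1-j(1-t)$. Expanding $\varphi_x(v,\cdot)$ in Hermite polynomials and taking $t=\gamma/v$ gives
\[
\E\big[\varphi_x(v,Z)\varphi_x(v,Z')\bigm|\gamma\big]\ge\E\varphi_x(v,Z)^2-(v-\gamma)\,\E\varphi_{xx}(v,Z)^2.
\]
The right side is affine in $\gamma$, so only the mean of $\gamma$ matters.

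The drift of $\mathsf X$ is at most $r$ in absolute value on $[0,v)$. By Girsanov's theorem and Pinsker's inequality, $Z$ and $\mathsf X_v$ are within $Cr$ in total variation. Using \eqref{eq:psi} and \eqref{eq:goodr},
\[
\lambda_s\E\varphi_x(v,Z)^2=P^s(r)+O(u),\qquad\E\varphi_{xx}(v,Z)^2=\psi_s'(v)+O(u).
\]
On the box $\prod_{s'}[-P^{s'}(r),P^{s'}(r)]$, each second derivative of $\xi$ is at most its value at $\bP(r)$. Since $\widehat\bR\le\bP(r)$ and $q_{k(r)}-q_1\le Lr$,
\[
v-\gamma\le Lr+\sum_{s'}\partial_s\partial_{s'}\xi(\bP(r))\big(P^{s'}(r)-\widehat R^{s'}\big).
\]
Take expectations, use \eqref{eq:hatmean}, and substitute into \eqref{eq:rooteq}. This gives $d_s\le(\mathsf B(r)\mathbf d)_s+Cu$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:V} and~\ref{lem:root},
\[
V\le C\sum_{u\in\mathcal D}\frac{u+V^{1/3}}{\sqrt{Mu}}\le CM^{-1/2}+CM^{-1/3}V^{1/3}.
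\]
It follows that
\begin{equation}\label{eq:final}
\E\big(R^s_{1,2}-P^s(T)\big)^2\le V\le CM^{-1/2}\le C\big(N^{-1/2}+|\zeta|^{1/2}\big).
\end{equation}
The non-decreasing function $P^s$ is the quantile function of $P^s(T)$. The monotone coupling of two laws minimizes the mean square distance, so $\int_0^1(F_s^{-1}-P^s)^2\dd r\le V$. Finally, $0\le U_{1,2}-T\le|\zeta|$, and $F_s^{-1}$ is monotone with values in $[-1,1]$. Hence $\E(F_s^{-1}(U_{1,2})-F_s^{-1}(T))^2\le4|\zeta|$, and the triangle inequality completes the proof.
\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{The exponent \texorpdfstring{$1/2$}{1/2}}

We need a model whose overlap has a gap. For large $p$ this is a classical feature of the pure $p$-spin model \cite{Tp}, and we check that it survives a weak enrichment. Let $b=\sqrt{2\log2}$, and write $R=R_{1,2}$.

\begin{lem}\label{lem:gap}
There are an odd $p\ge3$ and $\eta,c>0$ such that the following holds for $\xi(x)=4b^2x^p$ and all large $N$. For every partition and every path with $q(1)\le\eta$,
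\[
\pP(1/4\le R\le0.9)\le e^{-cN}\qquad\text{and}\qquad0.4\le\pP(R>1/2)\le0.6.
\]
\end{lem}

\begin{proof}
Write $H=2bH_0$. Call an event \emph{likely} if its complement has probability at most $e^{-cN}$ for some $c>0$ and all large $N$.

Let $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. The expected number of pairs with overlap $t$ and both values of $H_0$ at least $N(b-\gamma)$ is at most
\[
\exp N\Big(2\log2-I(t)-\frac{(b-\gamma)^2}{1+t_+^p}\Big)\le\exp N\Big(\frac{2t_+^p}{1+t_+^p}\log2-I(t)+2b\gamma\Big).
\]
Consider $t$ with $|t|\ge1/4$ and $t^p\le0.9$. Choose $t_0\in(1/4,1)$ with $I(t_0)>\frac{18}{19}\log2$. For $t\ge t_0$, the last bracket is at most $\frac{18}{19}\log2-I(t_0)+2b\gamma$. For $t<t_0$, it is at most $2t_0^p-I(1/4)+2b\gamma$. We can therefore fix $\gamma\in(0,0.01)$ such that, for all large odd $p$, it is likely that no such pair exists.

Let $\gamma'>0$. A greedy choice gives $t_1<1$ and a set of at least $e^{N(b-\gamma'/2)^2/2}$ configurations with pairwise overlaps at most $t_1$. For large odd $p$, the Sudakov--Fernique inequality on this set and Gaussian concentration show that $\max H_0\ge N(b-\gamma')$ is likely. By Markov's inequality, so is $\sum_\sigma e^{bH_0(\sigma)}\le e^{N(b^2+\gamma')}$. The spin block of $X(n)$ is a Gaussian vector in $\R^N$ with covariance $Nq_nI$ plus a drift of norm at most $Nq_n$. For $\eta\le1$, it is thus likely to have norm at most $3\sqrt\eta N$. On these three events,
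\[
\pP\big(H_0(\sigma)<N(b-\gamma)\bigm|\cG_n\big)\le\exp N\big(6\sqrt\eta+b(b-\gamma)+b^2+\gamma'-2b(b-\gamma')\big).
\]
The exponent is negative once $\gamma'$ and $\eta$ are small compared with $\gamma$. Hence $H_0(\sigma)\ge N(b-\gamma)$ is likely for each replica. It is then likely that $|R|<1/4$ or $R^p>0.9$, which gives the first claim.

By Gaussian integration by parts, $2b(1-\E\la R^p\ra)=\E\la H_0\ra/N$. This lies in $[b-\gamma-o(1),b]$, because $\E\max H_0\le bN$. So $\E\la R^p\ra\in[0.5,0.51]$ for large $N$. On the other hand,
\[
0.9\,\pP(R>1/2)-4^{-p}-o(1)\le\E\la R^p\ra\le\pP(R>1/2)+4^{-p}+o(1),
\]
and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(1)]
Take the model of Lemma~\ref{lem:gap}. Let $\omega_0$ and $\omega_1$ be the increasing piecewise affine bijections of $[0,1]$ with a single corner, at $(\frac34,\frac14)$ and $(\frac14,\frac34)$ respectively. For $\theta\in[0,1]$ and $n\ge N$, set
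\[
\omega_\theta=(1-\theta)\omega_0+\theta\omega_1,\qquad q^\theta=\tfrac\eta2(1+\omega_\theta^{-1}),\qquad\zeta_k=\omega_\theta(k/n).
\]
The slopes of $\omega_\theta$ lie in $[1/3,3]$, so the paths $q^\theta$ are $L$-regular for a common $L$. The values $q_k=\frac\eta2(1+k/n)$ do not depend on $\theta$. Let $\pi_k(\theta)=\pP(R>1/2\mid U_{1,2}=\zeta_k)$.

\textit{Step 1: $|\pi_k'(\theta)|\le C\sqrt N$.} A dot denotes the derivative in $\theta$ at fixed $z$. The functions $\Phi$ and $\dot\Phi$ grow at most linearly, which justifies differentiating under the Gaussian integrals. Write $\Phi_j=\Phi(j,X(j))$ and $c_j=\dot\zeta_j/\zeta_j$, so that $|c_j|\le9$. For $1\le j<n$,
\[
\dot\Lambda_j/\zeta_j=c_j(\Phi_{j+1}-\Phi_j)+\dot\Phi_{j+1}-\dot\Phi_j.
\]
These are martingale differences, because $e^{\Lambda_j}$ is a conditional probability density for every $\theta$. Since $\dot\Phi_n=0$, their sum is $f-\dot\Phi_1$, where $f=\sum_jc_j(\Phi_{j+1}-\Phi_j)$. Therefore
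\[
\sum_j\E\dot\Lambda_j^2\le\E\Var(f\mid\cG_1)\le\Var f.
\]

As in Lemma~\ref{lem:V}, $f$ is independent of $\sigma$. Since $\nabla^2\mathcal V\ge I$, \eqref{eq:BL} gives $\Var f\le\E|\nabla f|^2$. With $\mathbf m_j=\nabla\Phi(j,X(j))$ and $c_0=0$,
\[
\nabla_{z_j}f=\Gamma_j^{1/2}\Big(c_{j-1}\mathbf m_j+\sum_{j\le l<n}c_l(\mathbf m_{l+1}-\mathbf m_l)\Big).
\]
The terms are orthogonal, as $\mathbf m_j=\E[\bx\mid\cG_j]$ is a martingale. So
\[
\E|\nabla f|^2\le81\sum_j\E\,\bx\cdot\Gamma_j\bx=81N(\xi(1)+q_n).
\]

Given $U_{1,2}=\zeta_k$, the score of the joint law of the two branches is the sum of the $\dot\Lambda_j$ along the common part and the two continuations. These terms are orthogonal, so the score has second moment at most $2\Var f\le CN$. The final sampling of $\sigma^1,\sigma^2$ does not depend on $\theta$, and the claim follows from Cauchy--Schwarz.

\textit{Step 2: the jump crosses many levels.} In this step, $o(1)$ refers to $N\to\infty$, uniformly in $n\ge N$. By \eqref{eq:final} and Lemma~\ref{lem:gap}, the events $\{R>1/2\}$ and $\{P(T)>1/2\}$ differ by an event of probability $o(1)$. The second has the form $\{T>t_*\}$, and so $t_*\in[0.39,0.61]$ for large $N$.

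For $n/4\le k\le3n/4$, we have $\zeta_k\le1/4$ when $\theta=0$, and $\zeta_{k-1}\ge0.7$ when $\theta=1$. Each level has probability at least $1/(3n)$. Hence the average of $\pi_k(0)+1-\pi_k(1)$ over these $k$ is $o(1)$, and at least $n/4$ of them satisfy $\pi_k(0)\le1/4$ and $\pi_k(1)\ge3/4$. For each of these, Step~1 gives
\[
\int_0^1\pi_k(1-\pi_k)\dd\theta\ge cN^{-1/2}.
\]
Comparing two independent samples of $R$, we also have
\[
\Var(R\mid U_{1,2}=\zeta_k)\ge0.4\big(\pi_k(1-\pi_k)-\pP(1/4\le R\le0.9\mid U_{1,2}=\zeta_k)\big).
\]
Sum over the levels and use Lemma~\ref{lem:gap}. For all large $N$ and all $n\ge N$,
\begin{equation}\label{eq:avg}
\int_0^1\E\Var(R\mid U_{1,2})\dd\theta\ge cN^{-1/2}.
\end{equation}

\textit{Step 3: a single path.} Fix $N$ and $\theta$, and now allow arbitrary partitions. Condition on $H$, and parametrize the spin block of the branch by the variance $v\in[0,q^\theta(1)]$. The partition enters only through the step function $\zeta(v)$. As $|\zeta|\to0$, it converges uniformly to the inverse of $q^\theta$, extended by zero below $q^\theta(0)$.

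By \eqref{eq:pde}, the difference of the functions $\Phi$ for two partitions solves a linear parabolic equation with bounded drift and a source of size $O(N\|\zeta-\zeta'\|_\infty)$. So $\Phi$ converges uniformly. Since $0\le K\le I$, so does its gradient. By Girsanov's theorem, the law of two branches that separate at $v$ converges in total variation, uniformly in $v$ and $H$. For each partition, the resulting law of $(\sigma^1,\sigma^2)$ is continuous in $v$. Hence the law of $R$ given $T=r$ converges for every $r$, and
\[
V_N(\theta)=\lim_{|\zeta|\to0}\E\Var(R\mid U_{1,2})
\]
exists.

By \eqref{eq:avg} and dominated convergence, $\int_0^1N^{1/2}V_N(\theta)\dd\theta\ge c$. By \eqref{eq:final}, $N^{1/2}V_N(\theta)\le C$. The reverse Fatou lemma gives a $\theta$ with $\limsup_NN^{1/2}V_N(\theta)>0$.
\end{proof}

\subsection{Arbitrary models}

The identities \eqref{eq:ito} and \eqref{eq:KC} hold for every path, and they suffice for the two remaining lower bounds.

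\begin{proof}[Proof of Theorem~\ref{thm:opt}(2)]
Only the component of the field along $(1,\dots,1)$ matters, so we may take $x=\pm1$ and $Q(t)=t$. By symmetry, $\Var(R_{1,2}\mid\sigma^1,T=r)=1-P(r)^2$.

Let $\ell=\lceil N^{2/3}\rceil$ and $k\le\ell$, and start the branch from an arbitrary point $y$ at time $k$. By \eqref{eq:ito}, we have $\int_k^{k+\ell}\E K(t)^2\dd t\le1$, and $\partial_y^2\Phi(k,y)\le\E K(t)+2\ell/N$ for $t\in[k,k+\ell]$. Averaging in $t$,
\[
0\le\partial_y^2\Phi(k,y)\le\ell^{-1/2}+2\ell/N\le CN^{-1/3}.
\]
Since $\Phi(k,\cdot)$ is even, $|m(k)|\le CN^{-1/3}|X(k)|$. The drift accumulated by time $k$ is at most $k^2/N$, so
\[
P(k/N)\le CN^{-2/3}(k+k^4/N^2).
\]
This is at most $1/2$ for $k\le cN^{2/3}$. These levels have total probability of order $N^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(2)]
Assume \eqref{eq:iff} and fix $\delta\in(0,1)$. Every subinterval of $[0,1]$ of length $\delta$ contains one of the finitely many intervals $[j\delta/2,(j+1)\delta/2]$. So part (1) applies for large $N$, and $\Err\to0$ because $\delta$ is arbitrary.

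Suppose now that \eqref{eq:iff} fails. After shrinking the interval and passing to a subsequence, there are $0<u<v<1$ and $B<\infty$ with $Q(k(v))-Q(k(u))\le B$. Let $\mu$ be uniform on $\{\sqrt Ne_1,\dots,\sqrt Ne_d\}$, let the values of $H$ be i.i.d.\ with variance $\beta^2$, and let $A=I$. Then $R_{1,2}$ is the indicator of $\{\sigma^1=\sigma^2\}$. By permutation symmetry, $\Err=\int_0^1P(1-P)\dd r$.

When $\beta=0$, the Gibbs weights of the $d$ points are proportional to $\sum_\alpha v_\alpha e^{\sqrt Ng_i(\alpha)}$. Given the cascade, these variables are i.i.d.\ and integrable, so $\E\la R_{1,2}\ra\to0$ as $d\to\infty$. For fixed $d$, this mean is continuous in $\beta$ and tends to $1$ as $\beta\to\infty$. For each $N$, we can therefore choose $d$ and $\beta$ with $\int_0^1P\dd r=1-(u+v)/2$. Since $P$ is non-decreasing, this forces
\[
1-P(u)\ge\frac{v-u}2\qquad\text{and}\qquad P(v)\ge\frac{v-u}2.
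\]

Here $m(t)$ is a probability vector, so $\sum_im_i^3\ge|m|^4$, and
\[
|K|^2\le|\sC|^2=|m|^2-2\sum_im_i^3+|m|^4\le|m|^2-|m|^4.
\]
By \eqref{eq:ito} and Jensen's inequality, $y(t)=\E|m(t)|^2$ satisfies $y'\le y(1-y)Q'$. Both $\log y$ and $-\log(1-y)$ thus increase at rate at most $Q'$. For $r\in[u,v]$, this gives $P(r)(1-P(r))\ge e^{-B}P(v)(1-P(u))$. Hence $\Err\ge e^{-B}(v-u)^3/4$ along the subsequence.
\end{proof}

\begin{rem}\label{rem:sigma}
The function $p$ in Theorem~\ref{thm:general} must be allowed to depend on $\sigma^1$. Take $\Sigma=\{0,\sqrt N\}\subset\R$, $H=0$ and $A=1$, and choose $\mu$ so that $\pP(\sigma\ne0)=1/2$. By Lemma~\ref{lem:K},
\[
\pP(\sigma^1\ne\sigma^2)=2\int_0^1\E\sC_r\dd r\le C\delta^{1/3}.
\]
Outside this event, $R_{1,2}$ equals the indicator of $\{\sigma^1\ne0\}$, which is independent of $U_{1,2}$. So $\E\Var(R_{1,2}\mid U_{1,2})\to1/4$ as $\delta\to0$.
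\end{rem}

\end{document}
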